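# The Price of Triangle Inequalities in Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large semidefinite relaxations of max-cut type are strengthened by triangle inequalities and solved by methods that use the cost matrix only through matrix-vector multiplications. We determine what the inequalities cost in this model. Let the cost matrix be positive semidefinite of order $n$, and let each index occur in at most $d\ge1$ inequalities. In the worst case, and up to powers of $\log(n/\varepsilon)$, computing feasible solutions of relative accuracy $\varepsilon$ takes
$$\varepsilon^{-3/2}\min\{d,1/\varepsilon\}$$
multiplications. The upper bound is attained by a randomized bundle method with quadratic cuts. It needs neither nondegeneracy nor strict complementarity. For fixed $d$ its running time is nearly linear in the input size. The lower bound uses dense cost matrices. It applies to all randomized algorithms, and to primal and dual solutions separately.

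## 1 Introduction

The semidefinite relaxation of max-cut [10] is commonly tightened by triangle inequalities. Helmberg, Kiwiel and Rendl [13] made this practical for large instances by extending the spectral bundle method [14] to sign constrained multipliers. With an average of six inequalities per node, they reached moderate accuracy quickly. They also observed that the final convergence was slower than with equality constraints alone. This raises a question about the problem itself: do inequality constraints make accuracy more expensive, and how many can be added before they do?

The known rates for spectral bundle methods [9, 3] do not answer this question. Their constants depend on the instance, and the faster rates assume strict complementarity. Nearly dimension-free bounds come from matrix multiplicative weights [4], which also handle local constraints in nearly linear time for fixed accuracy [20]. For a cost matrix $C$ and diagonal constraints only, Lee and Padmanabhan [15] reach additive error $\varepsilon\sum|C_{ij}|$ in time $\tilde O(\operatorname{nnz}(C)\varepsilon^{-7/2})$. A related line of work studies the loss caused by restricting the rank to $r$. It is of order $1/r$ for diagonal constraints [6], and bounds of order $d/r$ have recently been obtained for factorizations of programs with local dimension $d$ [11].

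We answer the question for positive semidefinite $C$, counting multiplications with $C$. If each index occurs in at most $d$ triangle inequalities, the worst-case count is $\varepsilon^{-3/2}\min\{d,1/\varepsilon\}$ up to logarithmic factors. Thus a bounded number of inequalities per index is essentially free. Beyond that the cost grows linearly in $d$ until it reaches $\varepsilon^{-5/2}$, which suffices even for all $4\binom n3$ inequalities. Since the lower bound also covers dual solutions, a slower rate in the presence of many inequalities cannot be avoided by a better bundle strategy.

The difficulty in the upper bound is that triangle inequalities may be highly degenerate, so we cannot rely on growth of the dual objective in the multipliers. Instead we use that a bounded positive semidefinite matrix $Z$ dominates a multiple of $Z^2$. Each vector then yields a quadratic cut, and choosing multipliers becomes a regression problem with $O(d)$ unknowns per row.

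Several tools are borrowed. These are the exponential potential [4] and its sampling by single vectors [7], evaluation at averaged points [8], a separate step for large gradient coordinates [1], and the determinant argument of online regression [5, 12]. The lower bound reduces to a theorem of Simchowitz, El Alaoui and Recht [19] on eigenspace computation.

Section 2 fixes the problem and the model. Section 3 shows how to restrict the multipliers and recover primal feasibility. The method is given in Section 4, and its subproblems are treated in Section 5. Section 6 proves the lower bounds.

## 2 Semidefinite Programs with Triangle Inequalities

We write $\mathcal S_n$ for the symmetric matrices of order $n$ and $e$ for the vector of ones. Eigenvalues $\lambda_1,\lambda_2,\dots$ are in decreasing order. The matrix $X[I]$ agrees with $X$ on $I\times I$ and is zero elsewhere.

A triangle inequality has the form
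$$-s_is_jX_{ij}-s_is_kX_{ik}-s_js_kX_{jk}\le1$$
with distinct $i,j,k$ and signs $s_i,s_j,s_k$. A list $\mathcal T$ of such inequalities has *degree at most* $d$, where $d\ge 1$, if no index occurs in more than $d$ of them. Two indices are *adjacent* if they occur in a common inequality. The set $N(i)$ consists of $i$ and its neighbors, so $|N(i)|\le2d+1$.

Let $\mathcal A(X)\le e$ be the system consisting of $\mathcal T$, the constraints $X_{ii}\le1$, and the constraints $\pm X_{ij}\le1$ for adjacent $i,j$. Its rows are $\langle A_j,X\rangle\le1$, $j=1,\dots,m$. The absolute values of the entries of each $A_j\in\mathcal S_n$ sum to $1$ or $3$. For $C\succeq0$ we consider
$$
\text{(P)}\quad\begin{array}{ll}\max&\langle C,X\rangle\\ \text{s.t.}&\mathcal A(X)\le e,\ X\succeq0,\end{array}
\qquad
\text{(D)}\quad\begin{array}{ll}\min&e^Ty\\ \text{s.t.}&Z(y):=\mathcal A^T(y)-C\succeq0,\ y\ge0.\end{array}
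$$
This is the usual relaxation. Raising the diagonal of $X$ to $e$ preserves feasibility and does not lower the objective. A multiplier of the redundant constraint $\pm X_{ij}\le1$ can be split equally between the two diagonal constraints. For max-cut with nonnegative weights, $C$ is a quarter of the Laplacian.

Both programs are strictly feasible, with common value $\omega^*\ge\operatorname{tr}C$. A feasible $X$ is *$\varepsilon$-optimal* if $\langle C,X\rangle\ge(1-\varepsilon)\omega^*$. A feasible $y$ is *$\varepsilon$-optimal* if $e^Ty\le(1+\varepsilon)\omega^*$.

An algorithm knows $\mathcal T$ and may request products $Cx$ for adaptively chosen $x$. Its output must be specified without reference to $C$. We use real arithmetic and Gaussian random numbers. Put $\ell=\ln(n/\varepsilon)$. The symbol $\tilde O$ hides powers of $\ell$. "With high probability" means failure probability at most $(\varepsilon/n)^c$ for a constant $c$ of our choice.

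**Lemma 1.** *The polyhedron $\mathcal P=\{X\in\mathcal S_n:\mathcal A(X)\le e\}$ contains all symmetric matrices with entries in $[-\frac13,\frac13]$. If $X,X'\in\mathcal P$ and $I\cap J=\emptyset$, then $X[I]+X'[J]\in\mathcal P$. If $X\in\mathcal P$ and $\Lambda$ is diagonal with entries in $[0,1]$, then $\Lambda X\Lambda\in\mathcal P$.*

*Proof.* The first claim is clear. For the second, a triangle contained in neither $I$ nor $J$ retains at most one term, and that term is at most $1$. For the third, put each $i$ into $I$ independently with probability $\Lambda_{ii}$. Off the diagonal $\Lambda X\Lambda$ equals $\mathbb E\,X[I]$, and its diagonal is at most $1$. □

## 3 Trust Regions and the Function $\psi(X)$

The method works in phases. Each phase starts from a feasible point $y^\circ$ of (D), with the problem scaled so that $e^Ty^\circ=1$. We choose weights satisfying
$$w_i\ge w_i^\circ:=\frac1n+\sum_jy_j^\circ\sum_l|(A_j)_{il}|,\qquad \sum_iw_i\le8. \tag{1}$$
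This is possible because $\sum_iw_i^\circ\le4$. Let $D=\operatorname{Diag}(w)$ and $S^\circ=\mathcal A^T(y^\circ)$. Diagonal dominance gives $0\preceq C\preceq S^\circ\preceq D$.

For a compact convex set $\mathcal B\subset\mathbb R^m_+$ containing $y^\circ$, define
$$\psi(X)=\min_{y\in\mathcal B}\ e^Ty-\langle Z(y),X\rangle .$$
We call $\mathcal B$ a *trust region of radius* $R\ge2$ if two conditions hold. First, $e^Ty\le R$ and $-RD\preceq Z(y)\preceq RD$ for $y\in\mathcal B$. Second, from any $X\succeq0$ one can compute, without using $C$, a feasible $X'$ with
$$\langle C,X'\rangle\ge2\psi(X)-1-O(\varepsilon). \tag{2}$$

**Lemma 2.** (a) *Let $w=w^\circ$, $L=\lceil\log_2(1/\varepsilon)\rceil$ and $R=14L$. Then*
$$\mathcal B_1=\{y\ge0:\ e^Ty\le1,\ 0\preceq\mathcal A^T(y)\preceq RD\}$$
*is a trust region of radius $R$.*

(b) *For suitable weights there is a box $\mathcal B_2=\{y:0\le y\le b\}$ that is a trust region with radius depending only on $d$. For $i$ in the support of $A_j$, the numbers $b_j$ and $w_i$ agree up to a factor depending only on $d$.*

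*Proof.* Let $X\succeq0$ satisfy $X_{ii}\le1+\nu_i$ with $\nu\ge0$, and let $\Lambda=\operatorname{Diag}(\mu)$ with $\mu\in[0,1]^n$. Since $0\preceq Z(y^\circ)\preceq D$,
$$\langle Z(y^\circ),\Lambda X\Lambda\rangle\le2\langle Z(y^\circ),X\rangle+2\sum_iw_i(1-\mu_i)^2X_{ii},$$
and $(1-\mu_i)^2X_{ii}\le1-\mu_i+\nu_i$. Moreover
$$|X_{il}|(1-\mu_i\mu_l)\le(1-\mu_i)+(1-\mu_l)+(\nu_i+\nu_l)/2,$$
so (1) gives $\langle S^\circ,X-\Lambda X\Lambda\rangle\le\sum_iw_i(2(1-\mu_i)+\nu_i)$. As $C=S^\circ-Z(y^\circ)$, we obtain
$$\langle C,\Lambda X\Lambda\rangle\ge2\langle C,X\rangle-\langle S^\circ,X\rangle-\sum_iw_i\bigl(4(1-\mu_i)+3\nu_i\bigr). \tag{3}$$

(a) The set $\mathcal B_1$ has a Slater point. By duality there are $\tau\ge0$ and $Y_1,Y_2\succeq0$ with
$$\mathcal A(X+Y_1-Y_2)\le(1+\tau)e,\qquad\psi(X)=\langle C,X\rangle-\tau-R\langle D,Y_2\rangle .$$
Finding them does not involve $C$. Put $\tilde X=(X+Y_1)/(1+\tau)$, $Y=Y_2/(1+\tau)$ and $\nu_i=Y_{ii}$. Since $y^\circ\in\mathcal B_1$, we have $\psi(X)\le1$. Therefore
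$$\tilde X-Y\in\mathcal P,\qquad\langle C,\tilde X\rangle-R\langle D,Y\rangle\ge\frac{\psi(X)+\tau}{1+\tau}\ge\psi(X).$$

Let $a_t=2^{-t}/(3L)$. Partition the indices into
$$I_0=\{i:\nu_i>a_1\},\quad I_t=\{i:a_{t+1}<\nu_i\le a_t\}\ \ (1\le t<L),\quad I_L=\{i:\nu_i\le a_L\}.$$
Define a random set $J$ as follows. With probability $2^{-t}$, $1\le t\le L$, it is the complement of $I_0\cup I_t$. Otherwise it is the complement of $I_0$. Set
$$X'=\mathbb E\,(\tilde X-Y)[J]+L\sum_{t=1}^LY[I_t].$$
This is the expectation of $(\tilde X-Y)[J]+Y[I_t]/(3a_t)$, with the second term absent if no $t$ is drawn. Hence $X'\in\mathcal P$ by Lemma 1.

The set $J$ is a union of at most $L$ classes, so $Y[J]\preceq L\sum_{t\ge1}Y[I_t]$. Thus $X'\succeq\mathbb E\,\tilde X[J]\succeq0$. Finally, $\Pr(i\notin J)\le6L\nu_i+\varepsilon$ and $\langle S^\circ,\tilde X\rangle\le1+\langle D,Y\rangle$. Applying (3) to $\tilde X$ gives
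$$\langle C,X'\rangle\ge2\langle C,\tilde X\rangle-1-(24L+4)\langle D,Y\rangle-32\varepsilon,$$
which implies (2).

(b) Let $w_i=\max_l(4d)^{-\operatorname{dist}(i,l)}w_l^\circ$, with distances taken in the adjacency graph. At most $(2d)^t$ indices lie at distance $t$ from a given one, so (1) holds. Adjacent weights differ by a factor of at most $4d$. Put
$$b_j=3\sum\{w_i:\ A_j\text{ is supported in }N(i)\}.$$
Then $y^\circ\le b/3$, and $b_j$ is comparable to the weights on the support of $A_j$. This bounds $e^Tb$ and, by diagonal dominance, gives the bound on $Z(y)$.

Let $v_j=(\langle A_j,X\rangle-1)_+$, so that $\psi(X)=\langle C,X\rangle-b^Tv$. Let $\nu_i$ be the largest $v_j$ among constraints supported in $N(i)$. Put $\mu_i=(1+\nu_i)^{-1/2}$ and $X'=\Lambda X\Lambda$.

Consider a constraint with support $I$, and let $\bar v$ be the largest violation of a constraint supported in $I$. Then $X[I]/(1+\bar v)\in\mathcal P$, and $\mu_i\sqrt{1+\bar v}\le1$ on $I$. By Lemma 1, $X'$ satisfies the constraint. Now (2) follows from (3), because $1-\mu_i\le\nu_i/2$, $\sum_iw_i\nu_i\le b^Tv/3$ and $\langle S^\circ,X\rangle\le1+b^Tv/3$. □

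## 4 A Bundle Method with Quadratic Cuts

Write $\|x\|_D^2=x^TDx$, $\|g\|_*^2=g^TD^{-1}g$ and $\hat Z(y)=D^{-1/2}Z(y)D^{-1/2}$. With a vector $x$ we associate the convex quadratic function
$$q_x^\theta(y)=e^Ty-x^TZ(y)x+\theta\|Z(y)x\|_*^2 .$$
It is determined by the single product $Cx$. If $0\preceq Z(y)\preceq D/\theta$, then $q_x^\theta(y)\le e^Ty$. On this set it is therefore a valid cut, and it strengthens the usual linear cut $q_x^0$.

The vectors $x$ are generated from the smoothed objective
$$F(y)=e^Ty+\varepsilon\operatorname{tr}P(y),\qquad P(y)=\exp(-\hat Z(y)/\varepsilon).$$
For an index set $H$, let $w^H\in\mathbb R^m_+$ put weight $w_i$ on the diagonal constraint of each $i\in H$. Thus $\mathcal A^T(w^H)=D[H]$.

We will obtain relative error $O(\varepsilon\ell)$ and rescale $\varepsilon$ at the end. So we may assume that $\varepsilon\ell$ is below a small constant. Let $K$ be a large constant multiple of $\ell$.

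**Algorithm 1** (one phase).

*Input:* $y^\circ$, a trust region $\mathcal B$ of radius $R=O(\ell)$, and parameters $\theta\in[\varepsilon/(KR^2),1/R]$ and $T\ge1200K/(\theta\varepsilon)$, with $T$ polynomial in $n/\varepsilon$.

1. *(Initialization)* Set $\beta=100/\theta$, $\bar y^0=y^\circ+\varepsilon\ell\,w^{\{1,\dots,n\}}$ and $k=1$.
2. *(Subproblem)* Choose $y^k\in\mathcal B$ using $x^1,\dots,x^{k-1}$ (cf. Sect. 5).
3. *(Large coordinates)* Let $X^k=D^{-1/2}P(\bar y^{k-1})D^{-1/2}$. Estimate its diagonal from $O(\ell)$ samples of $\mathcal N(0,X^k)$. Let $H$ be the set of indices whose estimate is at least $3$.
4. *(Evaluation)* Draw a fresh $\xi\sim\mathcal N(0,X^k)$. Obtain $x^k$ by setting the coordinates in $H$ to zero and projecting the others onto $[-\sqrt K,\sqrt K]$.
5. *(Averaging)* With $\alpha=1/(T+k)$, set $\bar y^k=(1-\alpha)\bar y^{k-1}+\alpha(y^k+\beta w^H)$.
6. If $k<T$, increase $k$ and return to Step 2.

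By chi-square concentration, with high probability every iteration has
$$X^k_{ii}\ge2\quad(i\in H),\qquad X^k_{ii}\le5\quad(i\notin H). \tag{4}$$

**Lemma 3.** *Suppose that (4) holds, and let $\mathbb E_k$ denote expectation over the sample in Step 4. Then*
$$F(\bar y^k)\le(1-\alpha)F(\bar y^{k-1})+\alpha\bigl(\mathbb E_k\,q^{\theta/4}_{x^k}(y^k)+O(\varepsilon\ell)\bigr).$$

*Proof.* Write $P=P(\bar y^{k-1})$, $\bar Z=\hat Z(\bar y^{k-1})$ and $G=\hat Z(y^k)+\beta I[H]-\bar Z$. Let $\gamma=\alpha/\varepsilon\le\theta/1200$. We have $\|\bar Z\|\le2\beta$ and $\gamma\|G\|\le1$. The Golden–Thompson inequality and the bound $e^{-s}\le1-s+s^2$ for $|s|\le1$ give
$$\varepsilon\operatorname{tr}P(\bar y^k)\le\varepsilon\operatorname{tr}P-\alpha\operatorname{tr}PG+\alpha\gamma\operatorname{tr}PG^2 .$$
Let $h=\sum_{i\in H}P_{ii}$. By (4), $e^Tw^H\le h/2$ and $\operatorname{tr}P\le h+40$. Using $G^2\preceq3(\hat Z(y^k)^2+\beta^2I[H]+\bar Z^2)$ and $3\gamma\beta\le\frac14$, we obtain
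$$\frac{F(\bar y^k)-(1-\alpha)F(\bar y^{k-1})}{\alpha}\le\mathbb E_k\,q_\xi^{3\gamma}(y^k)-\frac{25h}{\theta}+\operatorname{tr}P(\varepsilon I+\bar Z+3\gamma\bar Z^2). \tag{5}$$
An eigenvalue $s$ of $\bar Z$ contributes at most $(\varepsilon+2s_+)e^{-s/\varepsilon}$ to the last term. Splitting at $s=\varepsilon\ell$ bounds that term by $3\varepsilon\ell(\operatorname{tr}P+1)\le3\varepsilon\ell(h+41)$.

Next write $\xi=x+z$ with $x=x^k$, and let $Z=Z(y^k)$. Then
$$2|z^TZx|\le\tfrac\theta8\|Zx\|_*^2+\tfrac8\theta\|z\|_D^2,\qquad\|Zz\|_*\le\tfrac1\theta\|z\|_D .$$
It follows that $q_\xi^{3\gamma}(y^k)\le q_x^{\theta/4}(y^k)+10\|z\|_D^2/\theta$. By (4), Gaussian tails and the choice of $K$,
$$\mathbb E_k\|z\|_D^2\le2h+\theta\varepsilon. \tag{6}$$
After substitution in (5), the coefficient of $h$ is $3\varepsilon\ell-5/\theta<0$. □

Section 5 supplies the two remaining ingredients. Lemma 4 shows that, with $T=\tilde O(\varepsilon^{-1}\min\{d,1/\varepsilon\})$, Step 2 can be carried out so that
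$$\frac1T\sum_{k=1}^Tq_{x^k}^{\theta/2}(y^k)\le\psi(X)+O(\varepsilon) \tag{7}$$
for an explicitly known $X\succeq0$. Lemma 5 shows that each sample costs $\tilde O(\varepsilon^{-1/2})$ multiplications.

**Theorem 1.** *Let $C\succeq0$, let $\mathcal T$ have degree at most $d$, and let $0<\varepsilon<\frac12$.*

(a) *With high probability, $\varepsilon$-optimal solutions of* (P) *and* (D) *can be found with $\tilde O(\varepsilon^{-3/2}\min\{d,1/\varepsilon\})$ multiplications with $C$ and a number of further operations polynomial in $n/\varepsilon$.*

(b) *If $d$ is fixed and one multiplication costs $t_C$ operations, then $\tilde O((n+t_C)\varepsilon^{-3/2})$ operations suffice in total. The primal solution is returned as $VV^T$, where $V$ has $\tilde O(1/\varepsilon)$ columns.*

*Proof.* Use $\mathcal B_1$ for (a) and $\mathcal B_2$ for (b). Consider one phase. Multiplying the inequality of Lemma 3 by $T+k$ and summing gives
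$$2F(\bar y^T)\le F(\bar y^0)+\frac1T\sum_k\mathbb E_k\,q^{\theta/4}_{x^k}(y^k)+O(\varepsilon\ell), \tag{8}$$
where $F(\bar y^0)\le1+O(\varepsilon\ell)$.

To remove the expectations, let $Z=Z(y^k)$, $s_k=\theta\|Zx^k\|_*^2$ and $U_k=s_k/2-(x^k)^TZx^k$. Put $\kappa=20K/\theta$. Since $\|x^k\|_D^2\le8K$ and $R\le1/\theta$, we have $|U_k|\le\kappa$ and $U_k^2\le\kappa s_k$. Hence
$$\mathbb E_k\exp\Bigl(-\frac{U_k}{4\kappa}\Bigr)\le\exp\Bigl(-\frac{\mathbb E_k(U_k-s_k/4)}{4\kappa}\Bigr).$$
Markov's inequality for the associated supermartingale shows that, with high probability,
$$\sum_k\mathbb E_k\,q_{x^k}^{\theta/4}(y^k)\le\sum_kq_{x^k}^{\theta/2}(y^k)+O(\kappa\ell). \tag{9}$$
Here $\kappa\ell=O(T\varepsilon\ell)$.

We also have $q_{x^k}^{\theta/4}(y^k)=O(KR)$. Lemma 3 therefore gives $F(\bar y^k)=O(KR)$ for all $k$, and so
$$\hat Z(\bar y^k)\succeq-O(\varepsilon\ell)I. \tag{10}$$
Adding $O(\varepsilon\ell)w^{\{1,\dots,n\}}$ to $\bar y^T$ thus gives a feasible point $y^+$ with $e^Ty^+\le F(\bar y^T)+O(\varepsilon\ell)$.

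Combine (8), (9), (7) and (2), and undo the scaling. For the feasible matrix $X'$ of (2) we get
$$e^Ty^+\le\bigl(\tfrac34+O(\varepsilon\ell)\bigr)e^Ty^\circ+\tfrac14\langle C,X'\rangle . \tag{11}$$
The next phase starts from $y^+$.

To begin, estimate $\operatorname{tr}C$ within a factor of two by averaging $g^TCg$ over $O(\ell)$ Gaussian vectors. The case $C=0$ is trivial. Otherwise give each diagonal constraint twice the estimate as its multiplier. This point is feasible and has value at most $4n\omega^*$.

Since $\langle C,X'\rangle\le\omega^*$, after $O(\ell)$ phases (11) yields $e^Ty^\circ\le(1+O(\varepsilon\ell))\omega^*$. Since $e^Ty^+\ge\omega^*$, the same inequality then yields $\langle C,X'\rangle\ge(1-O(\varepsilon\ell))\omega^*$. It remains to rescale $\varepsilon$. The operation counts are verified in Section 5. □

## 5 The Subproblem and the Evaluation Step

**Lemma 4.** *For arbitrary adaptively chosen vectors with $\|x^k\|_\infty^2\le K$, inequality (7) can be guaranteed*

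(a) *for $\mathcal B_1$ and $\mathcal B_2$, with $\theta=1/R$ and $T=\tilde O(Rd/\varepsilon)$;*

(b) *for $\mathcal B_1$, with $\theta=\varepsilon/(KR^2)$ and $T=\tilde O(\varepsilon^{-2})$.*

*Proof.* (a) For $\mathcal B_1$ put $b=e$. Let $\rho_i=4K\sum_{l\in N(i)}w_l$, and define
$$\Phi_0(y)=\sum_j\frac{y_j^2}{b_j}+\theta\sum_{i,l}\rho_i\frac{\mathcal A^T(y)_{il}^2}{w_iw_l},\qquad\Phi_k=\Phi_0+\sum_{t\le k}q^\theta_{x^t}.$$
On $\mathcal B$, the rows of $D^{-1/2}\mathcal A^T(y)D^{-1/2}$ have norm at most $R+1$. As $\sum_i\rho_i=O(Kd)$, we have $0\le\Phi_0\le O(KRd)$ there. The subproblem is
$$y^k=\arg\min_{y\in\mathcal B}\ \Phi_{k-1}(y)+e^Ty. \tag{12}$$

Let the subscript $N(i)$ denote restriction to these coordinates, and put
$$M_i^k=\rho_iD_{N(i)}^{-1}+\sum_{t<k}x^t_{N(i)}(x^t_{N(i)})^T,\qquad\pi_i^k=(x^k_{N(i)})^T(M_i^k)^{-1}x^k_{N(i)}.$$
The choice of $\rho_i$ gives $\pi_i^k\le\frac14$ and $M_i^{T+1}\preceq(1+T)M_i^1$. Since $\det M_i^{k+1}=(1+\pi_i^k)\det M_i^k$,
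$$\sum_k\pi_i^k\le2\ln\frac{\det M_i^{T+1}}{\det M_i^1}\le6d\ln(1+T). \tag{13}$$

Fix $y\in\mathcal B$. Let $E_i$ be row $i$ of $\mathcal A^T(y-y^k)$, which is supported in $N(i)$, and let $g=2\theta D^{-1}Z(y^k)x^k-x^k$. Optimality in (12) and convexity of the new cut give
$$\Phi_k(y)\ge\Phi_{k-1}(y^k)+q^\theta_{x^k}(y^k)+\sum_i\Bigl(g_iE_i^Tx^k_{N(i)}+\frac\theta{w_i}E_i^TM_i^kE_i\Bigr).$$
Minimizing over each $E_i$ separately bounds the last sum below by
$$-\sum_i\frac{w_ig_i^2\pi_i^k}{4\theta}\ge-\frac\theta2\|Z(y^k)x^k\|_*^2-\frac K{2\theta}\sum_iw_i\pi_i^k .$$
Now minimize over $y$, sum over $k$, and use (13). This gives
$$\sum_kq_{x^k}^{\theta/2}(y^k)\le\min_{\mathcal B}\Phi_T+O(KRd\ln T). \tag{14}$$

It remains to construct $X$. Let $\hat y$ minimize $\Phi_T$ on $\mathcal B$, and set
$$z^k=\theta D^{-1}Z(\hat y)x^k,\qquad X=\frac1T\sum_k(x^k-z^k)(x^k-z^k)^T .$$
The linearization of $q^\theta_{x^k}$ at $\hat y$ is
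$$y\mapsto e^Ty-(x^k-z^k)^TZ(y)(x^k-z^k)+(z^k)^T(Z(y)-RD)z^k,$$
and its last term is nonpositive on $\mathcal B$. The point $\hat y$ also minimizes the sum of $\Phi_0$ and these linearizations. Hence $\min_{\mathcal B}\Phi_T\le T\psi(X)+O(KRd)$. Together with (14) this proves (7).

(b) Now $0\le q_{x^k}^{\theta/2}-q_{x^k}^0\le4\varepsilon$ on $\mathcal B_1$. The functions $q_{x^k}^0$ are affine, with gradient entries of size $O(K)$. After adding a slack coordinate, $\mathcal B_1$ is a closed convex subset of a simplex. On such a set, minimizing the past losses plus a suitable multiple of the negative entropy has regret $O(K\sqrt{T\ln(m+1)})$ [18, Chap. 2]. This gives (7) with $X=\frac1T\sum_kx^k(x^k)^T$. □

**Lemma 5.** *Under (10), a sample in Steps 3 and 4 can be computed to any inverse polynomial accuracy with $\tilde O(\varepsilon^{-1/2})$ multiplications with $Z(\bar y^{k-1})$.*

*Proof.* Let $A=\hat Z(\bar y^{k-1})+O(\varepsilon\ell)I\succeq0$. Up to polynomially bounded scaling, we must apply $\exp(-A/2\varepsilon)$ to a Gaussian vector.

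For every $t$ there is a polynomial $p$ of degree at most $t$ with
$$\bigl|e^{-s}-p\bigl((1+s/t)^{-1}\bigr)\bigr|=O(t2^{-t})\qquad(s\ge0);$$
see [17], and [16] for this use of it. As $p$ is bounded on $[0,1]$, its coefficients are $2^{O(t)}$. It therefore suffices to solve $t=O(\ell)$ systems with the matrix $M=A+2\varepsilon tI$ to inverse polynomial accuracy.

Let $\Delta\succeq0$ be the known diagonal matrix that the terms $\beta w^H$ contribute to $\hat Z(\bar y^{k-1})$. Then $\|M-\Delta\|=O(R)$ and $M\succeq\varepsilon I$. Consequently
$$M\preceq O(R)(I+\Delta),\qquad I+\Delta\preceq O(R/\varepsilon)M .$$
Conjugate gradients with preconditioner $I+\Delta$ solve each system in $\tilde O(\varepsilon^{-1/2})$ steps. □

Inverse polynomial errors do not affect the analysis. Inequality (6) leaves room for the sampling error. The subproblems are strongly convex, and the functions in (2) and (7) have polynomial Lipschitz constants because $w_i\ge1/n$.

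For $\mathcal B_1$, the subproblems and the program in Lemma 2(a) have explicit data once the products $Cx^k$ are known. The ellipsoid method solves them to the required accuracy in polynomial time. This completes the count in Theorem 1(a).

For $\mathcal B_2$ and fixed $d$, problem (12) is a box constrained quadratic program. It has $O(n)$ coefficients, which are updated in $O(n)$ operations. In the variables $y_j/\sqrt{b_j}$, its Hessian lies between $2I$ and $O(KT)I$. The accelerated projected gradient method solves it in $\tilde O(n\sqrt T)=\tilde O(n\varepsilon^{-1/2})$ operations. The weights require one shortest path computation, and the rounding in Lemma 2(b) costs $O(nT)$. This completes the count in Theorem 1(b).

## 6 Lower Bounds

**Theorem 2.** *There are constants $c,\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$ and $d\ge1$ there exist $n\le\varepsilon^{-O(1)}$ and a list $\mathcal T$ of degree at most $d$, empty if $d<24$, such that:*

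(a) *A randomized algorithm that, for every $C\succeq0$, returns an $\varepsilon$-optimal solution of* (P) *with probability at least $\frac12$ needs $c\,\varepsilon^{-3/2}\min\{d,1/\varepsilon\}$ multiplications in the worst case.*

(b) *The same holds for* (D).

*For* (P), *the bound $c\,\varepsilon^{-5/2}$ also holds for the list of all triangle inequalities, for some $n\le\varepsilon^{-O(1)}$.*

We hide an eigenspace in $C$ and show that any good solution reveals many of its directions. Throughout this section $\varepsilon$ is sufficiently small.

We use two results from [19, Sects. 2 and 3]. Let $G$ be a GOE matrix of order $N$ with off-diagonal variance $1/N$. Independently, let $\Theta\in\mathbb R^{N\times r}$ be uniformly random with orthonormal columns. Let $\lambda>1$, $\delta=\lambda+1/\lambda-2\le1$ and $W=G+\lambda\Theta\Theta^T$. Let $0<\gamma<\frac1{10}$, and suppose that $N$ exceeds a certain polynomial in $r$, $1/\delta$ and $1/\gamma$. Each of the following holds with probability at least $0.999$.

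* **(S1)** $\lambda_r(W)\ge\|G\|+(1-\gamma)\delta$ and $\lambda_1(W)\le(1+\gamma)(2+\delta)$.
* **(S2)** Fix $k\le r$ and an adaptive randomized algorithm that makes $t\le N$ multiplications with $W$. If $V$ is an orthonormal basis of its queries, then
$$\lambda_k(\Theta^TVV^T\Theta)=O\bigl(r\lambda^{9t/k}\ln N/(\delta^2N)\bigr).$$

**Lemma 6.** *There is a power of two $N$ with $\varepsilon^{-4}\le N\le\varepsilon^{-O(1)}$ such that, for $1\le k\le r\le\varepsilon^{-3}$, some orthogonally invariant random $B\in\mathcal S_N$ has the following properties. With probability at least $0.99$,*
$$0\preceq B\preceq I,\qquad\lambda_r(B)\ge1-\varepsilon,\qquad\lambda_{r+1}(B)\le1-140\varepsilon. \tag{15}$$
*Let $\Pi$ project onto the $r$ leading eigenvectors of $B$. An algorithm making at most $k/\sqrt\varepsilon$ multiplications with $B$ has probability at most $0.1$ of returning a matrix $M$ with*
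$$M\succeq0,\qquad\operatorname{tr}M\le1,\qquad\lambda_k(\Pi M\Pi)\ge\varepsilon^6. \tag{16}$$

*Proof.* Take $\delta=1000\varepsilon$, $\gamma=\varepsilon/10$ and $B=(W+3I)/(5+\delta+\varepsilon)$. For polynomially large $N$, the standard GOE norm estimate gives $|\|G\|-2|\le\varepsilon/2$ with probability $0.999$. Together with (S1) this yields (15) and
$$B\preceq(1-140\varepsilon)I+\Theta\Theta^T. \tag{17}$$

Suppose that $M$ satisfies (16), and draw a standard Gaussian $\Gamma\in\mathbb R^{N\times k}$. A Gaussian $k\times k$ matrix has smallest singular value at least $\varepsilon^2$ with probability $1-O(\varepsilon^2\sqrt k)$. Thus, with probability $1-o(1)$, the smallest singular value of $\Pi M^{1/2}\Gamma$ is at least $\varepsilon^5$, and $\|M^{1/2}\Gamma\|_F\le\varepsilon^{-2}$.

A scaled Chebyshev polynomial $f$ of degree $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ satisfies $f\ge1$ on $[1-\varepsilon,1]$ and $|f|\le\varepsilon^{10}$ on $[0,1-140\varepsilon]$. The range of $f(B)M^{1/2}\Gamma$ then has dimension $k$, and its unit vectors satisfy $v^TBv\ge1-2\varepsilon$. By (17) they satisfy $\|\Theta^Tv\|^2\ge\varepsilon$.

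Let the algorithm compute this range and query a basis of it. Then $\lambda_k(\Theta^TVV^T\Theta)\ge\varepsilon$ after $t=O(k\varepsilon^{-1/2}\ln(1/\varepsilon))$ queries. As $\lambda=1+O(\sqrt\varepsilon)$, the factor $\lambda^{9t/k}$ is bounded by a polynomial in $1/\varepsilon$ that does not depend on $N$. For polynomially large $N$, this can happen only in the exceptional event of (S2). □

**The instances.** Let $\mathcal G\subset\{\pm1\}^N$ be the standard multiset of $N^4$ vectors with uniform, four-wise independent coordinates, obtained from polynomials of degree at most three over the field with $N$ elements (cf. [2]). It is symmetric under negation. Choose an orthogonal matrix $O$ with $|g^TOg'|\le\varepsilon N$ for all $g,g'\in\mathcal G$. A random $O$ works by a union bound.

Let $p=\lfloor\min\{d/12,1/\varepsilon\}\rfloor$ if $d\ge24$, and $p=2$ otherwise. Identify each of $\mathcal G$ and $O\mathcal G$ with the field of $N^4$ elements. A *cell* is a pair of polynomials of degree at most two over this field. Their values at $p$ fixed points are vectors $g_a\in\mathcal G$ and $h_b\in O\mathcal G$, indexed by $a,b\in\mathbb Z_p$. In a random cell the two families are independent, and each is uniform and three-wise independent.

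The indices of (P) are the $n=p^2N^{24}$ triples (cell, $a$, $b$). Let $U$ have the rows $u^T=(g_a+h_b)^T/\sqrt2$, and put
$$C=UBU^T/n^2 .$$
Then $U^TU=nI$, and one multiplication with $B$ simulates one with $C$.

The matrix with entries $(g^Tg'+h^Th')/(2N)$ is an average of cut matrices. By the choice of $O$,
$$UU^T/N\ \text{ is entrywise within }\varepsilon\text{ of an average of cut matrices.} \tag{18}$$

In each cell consider the *rectangles* with corners $(a,b)$, $(a+s,b)$, $(a+s,b+s)$, $(a,b+s)$, where $s\ne0$. If $d\ge24$, then for every corner $i$ of a rectangle, with neighboring corners $j$ and $l$, the list $\mathcal T$ contains
$$X_{ij}+X_{il}-X_{jl}\le1.$$
Its degree is at most $12p\le d$. If $d<24$, the list is empty.

**Lemma 7.** *Let $X$ be feasible with unit diagonal, and put $M=U^TXU/n^2$ and $\eta=1-\operatorname{tr}M$. Then $\eta\ge0$ and $\|M\|_F^2=O(\eta^2+\eta/p)$.*

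*Proof.* Write $X=VV^T$, where $V$ has unit rows $v_i^T$, and let $Q=U^TV/n$. Then $M=QQ^T$. The residuals $z_i=v_i-Q^Tu_i$ satisfy $\mathbb E\|z_i\|^2=\eta$ for a uniform index $i$.

Choose a cell, $a$, $b$ and $s\neq0$ uniformly. Write $a'=a+s$ and $b'=b+s$, and put
$$\zeta=\tfrac12(g_{a'}-g_a)^TM(h_{b'}-h_b),\qquad\varphi=\operatorname{sign}(g_{a'}^TMh_{b'}),$$
with $\operatorname{sign}0=0$. By four-wise independence, $g_{a'}^TMh_{b'}$ has second moment $\|M\|_F^2$ and fourth moment at most $9\|M\|_F^4$. Hölder's inequality gives
$$\mathbb E\,\varphi\zeta=\tfrac12\mathbb E|g_{a'}^TMh_{b'}|\ge\|M\|_F/6. \tag{19}$$

Suppose first that $\mathcal T$ is empty, so that $p=2$. From $\|v_i\|=1$ and Cauchy–Schwarz we get $\mathbb E|u_i^TMu_i-1|\le2\sqrt\eta$. The alternating sum of $u_i^TMu_i$ around the rectangle is $2\zeta$. Hence $\mathbb E|\zeta|\le4\sqrt\eta$, and (19) proves the claim.

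Otherwise consider the slack of the inequality at the corner $(a,b)$,
$$\sigma=\langle v_{a'b}-v_{ab},\,v_{ab'}-v_{ab}\rangle .$$
The four slacks of the rectangle are nonnegative. Their sum is
$$\|v_{ab}-v_{a'b}+v_{a'b'}-v_{ab'}\|^2=\|z_{ab}-z_{a'b}+z_{a'b'}-z_{ab'}\|^2 .$$
Therefore $\mathbb E\,\varphi\sigma\le16\eta$.

Now substitute $v_i=Q^Tu_i+z_i$ in $\varphi\sigma$. The term without residuals is $\varphi\zeta$. The terms with two residuals have expectation at most $4\eta$ in absolute value. Four mixed terms remain. Up to sign and the exchange of $g$ and $h$, each is $\langle\chi_s,z_i\rangle$, where $i$ is the corner $(a,b)$ or $(a,b')$ and
$$\chi_s=\varphi\,Q^T(g_{a+s}-g_a)/\sqrt2 .$$

Keep the position of $i$ in the cell fixed and let $s$ vary. Given $g_a$ and all the vectors $h$, the $p-1$ vectors $\chi_s$ are pairwise independent. The conditional mean of $\varphi$ is zero, since $\mathcal G$ is symmetric. The conditional mean of $\varphi g_{a+s}$ has norm at most one, since $\mathbb E\,gg^T=I$. So each $\chi_s$ has a conditional mean of squared norm at most $\|M\|\le\|M\|_F$. Also $\mathbb E\|\chi_s\|^2\le\operatorname{tr}M\le1$. Consequently
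$$\mathbb E\Bigl\|\frac1{p-1}\sum_{s\ne0}\chi_s\Bigr\|^2\le\|M\|_F+\frac2p .$$
As $z_i$ does not depend on $s$, Cauchy–Schwarz and (19) yield
$$\|M\|_F/6\le20\eta+4\sqrt{\eta(\|M\|_F+2/p)} .$$
This implies the claim. □

*Proof of Theorem 2.* Assume (15), and let $X$ and $M$ be as in Lemma 7. Then
$$\langle C,X\rangle=\langle B,M\rangle\le\operatorname{tr}M-140\varepsilon\langle I-\Pi,M\rangle .$$
Since $p\le1/\varepsilon$, Lemma 7 provides an absolute constant $c_0\in(0,1]$ such that, with $k_0=c_0p/\varepsilon$,
$$\langle C,X\rangle>1-70\varepsilon\quad\Longrightarrow\quad\langle\Pi,M\rangle\ge\tfrac13\ \text{ and }\ \|M\|_F^2\le1/k_0. \tag{20}$$
In both parts we turn an $\varepsilon$-optimal solution into a matrix satisfying (16) with $k=\Omega(k_0)$, without further multiplications. The conversion works for a set of matrices $B$ of probability at least $0.98$. Lemma 6 then gives the bound $\Omega(k_0/\sqrt\varepsilon)=\Omega(p\,\varepsilon^{-3/2})$.

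(a) Take $r=\lfloor\varepsilon^{-3}\rfloor$. The projector $\Pi$ is uniformly distributed, and $\ln n=O(\ln(1/\varepsilon))$. By the Johnson–Lindenstrauss estimate, with probability $1-o(1)$ the matrix $U\Pi U^T/r$ is entrywise within $\varepsilon$ of $UU^T/N$. By (18), after division by $1+6\varepsilon$ it is feasible even for the list of all triangle inequalities. Hence $\omega^*\ge1-7\varepsilon$.

An $\varepsilon$-optimal $X$, with its diagonal raised to $e$, therefore satisfies (20). Let $k=\lfloor k_0/36\rfloor$. The $k$ largest eigenvalues of $\Pi M\Pi$ sum to at most $\sqrt{k/k_0}\le\frac16$. Thus $\lambda_k(\Pi M\Pi)\ge1/(6r)\ge\varepsilon^6$, which is (16). For the complete list, use the same argument with $p=\lfloor1/\varepsilon\rfloor$.

(b) Take an even $r$ with $k_0/20\le r<k_0/9$. Since $\langle\Pi,M\rangle^2\le r\|M\|_F^2$, implication (20) forces $\omega^*\le1-70\varepsilon$. An $\varepsilon$-optimal $y$ therefore satisfies
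$$e^Ty\le\omega^*+\varepsilon\le1-69\varepsilon .$$

Call constraint $j$ *heavy* if $y_j>1/(\varepsilon^2n)$. The heavy constraints involve at most $3\varepsilon^2n$ indices. Set these rows and columns of an optimal primal matrix to zero. The resulting $X'$ is feasible by Lemma 1, and $\|C\|\le1/n$ gives $\langle C,X'\rangle\ge\omega^*-4\varepsilon$. Each heavy constraint has slack $1$ at $X'$, so weak duality gives
$$\sum_{j\text{ heavy}}y_j\le e^Ty-\langle C,X'\rangle\le5\varepsilon. \tag{21}$$

Let $y'$ be $y$ with the heavy entries set to zero, so that $\|y'\|^2\le1/(\varepsilon^2n)$. Define
$$Y=U^T\mathcal A^T(y')U,\qquad Y_0=Y-\frac{\operatorname{tr}Y}NI .$$
By (18), $\operatorname{tr}Y/N\le(1+3\varepsilon)e^Ty\le1-66\varepsilon$.

We next bound $\|Y_0\|_F$. Let $E\in\mathcal S_N$ have trace zero. In a random cell, each of $g_a^TEg_{a'}$, $g_a^TEh_b$ and $h_b^TEh_{b'}$ has second moment at most $2\|E\|_F^2$, also when the subscripts coincide. All cells carry the same pattern of constraints, and $m=O(np)$. Hence $\|\mathcal A(UEU^T)\|^2=O(np)\|E\|_F^2$. Since $\langle Y_0,E\rangle=\langle y',\mathcal A(UEU^T)\rangle$, it follows that
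$$\|Y_0\|_F=O(\sqrt p/\varepsilon)\le\varepsilon^{-2}. \tag{22}$$

As $r=\Omega(1/\varepsilon)$, with probability $1-o(1)$ we have $u_i^T\Pi u_i\le2r$ for all $i$. Let $\Pi_1$ project onto any subspace of dimension $r/2$ in the range of $\Pi$. Then $X_1=2U\Pi_1U^T/r$ has entries in $[-4,4]$, and $\langle C,X_1\rangle\ge1-\varepsilon$. Feasibility of $y$ and (21) give
$$\langle Y_0,2\Pi_1/r\rangle\ge\langle C,X_1\rangle-60\varepsilon-\operatorname{tr}Y/N\ge5\varepsilon .$$
So at least $r/2$ eigenvalues of $\Pi Y_0\Pi$ are at least $5\varepsilon$. By (22) and $\Pi Y_0^2\Pi\succeq(\Pi Y_0\Pi)^2$, the matrix $M=\varepsilon^4Y_0^2$ satisfies (16) with $k=r/2$. □

Theorem 2 concerns solutions, and its cost matrices are general dense positive semidefinite matrices. It does not exclude faster methods for estimating $\omega^*$ alone, or for Laplacians of graphs with nonnegative weights.
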